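# Adversarial Lipschitz Bandits with Arbitrary Delays: The Optimal Delay Penalty without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bandits on $[0,1]^d$ in which an oblivious adversary chooses both the rewards and the feedback delays. Liu, Chen and Huang (2026) bound the expected regret by $\tilde O\big(T^{\frac{d_z+1}{d_z+2}}\big)+O(\sqrt{dD\log T})$ when the agent is told the zooming dimension $d_z$ and the total delay $D$. They leave open whether this knowledge is needed. We give an algorithm that needs neither quantity and, with high probability, has regret
$$\tilde O\Big(T^{\frac{d_z+1}{d_z+2}}\Big)+O\Big(\min\big\{\sqrt{dD},\ d\sigma+\sqrt{d\sigma V}\big\}\Big).$$
Here $\sigma$ is the largest number of rewards missing at one time, and $V$ is the amount by which the best fixed arm trails the per-round maxima. The delay penalty contains no logarithm, and we prove that it is optimal up to an absolute constant. Our zooming dimension is at most the delay-free one, so delays cannot inflate the first term. For stochastic rewards $V=0$, and the same algorithm pays only $O(d\sigma)$ for delay.

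## 1 Introduction

In a Lipschitz bandit problem the arms form a metric space, and nearby arms have similar mean rewards (Agrawal, 1995; Kleinberg et al., 2008). Zooming algorithms refine a partition of this space only where the rewards look promising. Their regret is therefore governed by the size of the near-optimal region, even against an adversary (Podimata and Slivkins, 2021).

Liu, Chen and Huang (2026), whom we cite as LCH, extended adversarial zooming to arbitrary delays. To our knowledge, their Theorem 4.1 is the best existing guarantee for this problem. It leaves three questions.

1. Can the learning rate be set without knowing $D$ and $d_z$? LCH pose this question in their conclusion.
2. Is the penalty $\sqrt{dD\log T}$ necessary? It is what the optimal $K$-armed penalty $\sqrt{D\log K}$ becomes on a fine grid.
3. Must the zooming dimension depend on the delays? The dimension of LCH does, and moderate delays can push their bound to the worst-case rate on every instance.

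We show that the answers are yes, no and no.

### 1.1 Lipschitz Bandits with Delayed Feedback

Let $X=[0,1]^d$ carry the $\ell_\infty$ metric, and let $T\ge4$. Before play begins, an adversary fixes 1-Lipschitz functions $\mu_1,\dots,\mu_T:X\to[0,1]$ and integer delays $d_t\ge0$ with $t+d_t\le T$. In round $t$ the agent pulls $x_t\in X$. This generates a reward $r_t\in[0,1]$ with mean $\mu_t(x_t)$, from a law that depends only on $(t,x_t)$. The pair $(t,r_t)$ is revealed at the end of round $t+d_t$. The adversarial model of LCH is the noiseless case $r_t=\mu_t(x_t)$. The regret is
$$R(T)=\max_{x\in X}\sum_{t=1}^T\mu_t(x)-\sum_{t=1}^T\mu_t(x_t).$$

At the start of round $t$, the received rounds and the missing rounds are
$$F_t=\{s:s+d_s<t\},\qquad M_t=\{1,\dots,t-1\}\setminus F_t.$$
We use the quantities
$$D=\sum_td_t=\sum_t|M_t|,\qquad \sigma=\max_t|M_t|,\qquad V=\sum_t\max_x\mu_t(x)-\max_x\sum_t\mu_t(x).$$
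Always $0\le V\le T$, and $V=0$ whenever the functions $\mu_t$ share a maximizer. By *constant delay $\tau$* we mean $d_t=\min\{\tau,T-t\}$, for which $\sigma\le\tau$ and $D\le\tau T$. The symbol $\lesssim$ hides absolute constants only. The notation $\tilde O$ treats $d$ and the multiplier of the zooming dimension as fixed, and hides logarithms.

**Main Contribution.** Table 1 places the following results beside earlier ones.

- Algorithm 1 takes only $d$, $T$ and a confidence level as input. It attains the zooming rate with high probability, for a dimension that is at most both the delay-free dimension and that of LCH (Theorem 3.1).
- Its delay penalty is always $O(\sqrt{dD})$. The penalty is also $O(d\sigma+\sqrt{d\sigma V})$, which can be polynomially smaller. Any set of rounds can be excluded from $D$ and $\sigma$ at a constant cost per round.
- Both forms of the penalty are optimal up to an absolute constant, including their dependence on $d$. This holds already for constant delays and zooming dimension zero (Theorem 3.2).

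| Result | Rewards | Must know | Guarantee | Delay penalty |
|---|---|---|---|---|
| Podimata and Slivkins (2021) | adversarial | – | high probability | no delays allowed |
| LCH, Theorem 3.1 | stochastic | – | high probability | $\sqrt{D\log D}$ |
| LCH, Theorem 4.1 | adversarial | $D$, $d_z$ | expectation | $\sqrt{dD\log T}$ |
| **Theorem 3.1** | adversarial | – | high probability | $\min\{\sqrt{dD},\ d\sigma+\sqrt{d\sigma V}\}$ |
| **Corollary 4.1** | stochastic | – | high probability | $\min\{\sqrt{dD},\ d\sigma\}$ |

*Table 1. Each bound is $\tilde O(T^{(d_z+1)/(d_z+2)})$, for the zooming dimension used in that result, plus a constant times the penalty shown.*

## 2 Related Works

**Lipschitz Bandits.** Kleinberg et al. (2008) introduced zooming for stochastic rewards. Podimata and Slivkins (2021) combined it with EXP3.P (Auer et al., 2002) to handle an adversary without delays, and their algorithm does not need to know $d_z$. We borrow two of their ideas: a node is refined when its accumulated uncertainty falls below a multiple of $t$ times its diameter, and optimistic bonuses pay for the discretization error. Liu, Kang and Lee (2026) treated stochastic delays, and LCH treated arbitrary ones.

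**Learning on Trees.** Level-dependent learning rates appear in the algorithmic chaining of Cesa-Bianchi et al. (2017). Our sampling distribution is a nested exponential-weights rule of the kind used by Martin et al. (2022). Those works exploit the tree through feedback richer than a single reward. Eldowa et al. (2026) show that one-point feedback cannot exploit it in general. We have one-point feedback, and we use the nested weights only to reduce the cost of delay.

**Bandits with Delayed Feedback.** For $K$ adversarial arms, the optimal penalty is $\sqrt{D\log K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Excluding rounds with long delays was proposed by Thune et al. (2019) and made adaptive by Zimmert and Seldin. György and Joulani (2021) compare the agent with a look-ahead learner that has seen all loss estimates. They obtain high-probability bounds and, given a bound on the maximal delay, an expected penalty that scales with the loss of the best arm. That result is the closest antecedent of our $V$-dependent bound, and our proof modifies their comparison. Stochastic penalties in terms of $\sigma$ are known for finite-armed and linear bandits (Schlisselberg et al., 2025, 2026). Tuning a rate by an observable proxy for regret is the principle behind AdaHedge (de Rooij et al., 2014) and its delayed version (Flaspohler et al., 2021).

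## 3 Results for Adversarial Rewards

The *zooming tree* has root $X$. Each node $u$ is a dyadic cube of side $L(u)$, partitioned into a set $C(u)$ of $2^d$ children of half that side. We work with the losses $\ell_t=1-\mu_t$ and $y_t=1-r_t$, and we write $\langle p,f\rangle=\int f\,dp$. For a confidence level $\delta\in(0,1)$, set
$$\kappa=1+\ln T,\qquad \lambda=5\ln(T/\delta),\qquad H=\lfloor\log_2T\rfloor .$$

**Nested weights.** A *budget* $B>0$ determines a learning rate for each depth:
$$\eta^{(h)}=\frac dB\min\{2^{h/2},\lambda\},\qquad h=1,\dots,H.$$
Let $f:X\to\mathbb R$ be constant on each node of depth $H$. For such a node $v$, put $\Phi_v(f)=f(v)$. For a node $u$ of depth $h-1$ and $v\in C(u)$, put
$$\Phi_u(f)=-\frac1{\eta^{(h)}}\ln\Big(2^{-d}\sum_{w\in C(u)}e^{-\eta^{(h)}\Phi_w(f)}\Big),\qquad P_f(v\mid u)=2^{-d}e^{-\eta^{(h)}(\Phi_v(f)-\Phi_u(f))}.$$
Write $\Phi=\Phi_X$. The distribution $P_f$ descends from the root with these transition probabilities and then draws a uniform point of the final node. If $f$ is constant on a node, then $P_f$ is uniform inside that node.

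The algorithm maintains a budget $B$ and a partition $A$ of $X$ into *active* nodes. Their values when $x_t$ is drawn are $B_t$ and $A_t$. We write $\mathrm{act}_t(x)$ for the node of $A_t$ that contains $x$. Every function the algorithm computes is constant on each active node.

---

**Algorithm 1: Self-Tuned Nested Zooming**

**Input:** $d,T,\delta$. Initialize $A=\{X\}$ and $B=B_0=4$. For $t=1,\dots,T$:

1. *Scores.* Compute
$$\mathrm{conf}_t=\sum_{s<t}b_s,\quad Z_t=\sum_{s\in F_t}\hat\ell_s-\mathrm{conf}_t,\quad G_t=Z_t-\min Z_t,\quad \hat R_t=\sum_{s\in F_t}y_s-\min Z_t .$$
2. *Doubling and zooming.* Repeat until neither rule applies:
   - (a) If $B<\max\big\{\hat R_t/30,\ |M_t|+1,\ 2\kappa\sqrt{t|A|},\ 2d\lambda^2|A|\big\}$, double $B$.
   - (b) Otherwise, if some $u\in A$ has $B+\mathrm{conf}_t(u)+G_t(u)<2\kappa tL(u)$, replace the first such $u$ (in a fixed order) by its children.
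3. *Sampling.* Set $B_t=B$, $A_t=A$, $\eta_t=d\lambda/B_t$ and $\gamma_t=\lambda\eta_t$. Let $p_t=P_{Z_t}$, with budget $B_t$. Draw $u_t\in A_t$ from
$$\pi_t(u)=(1-\gamma_t|A_t|)\,p_t(u)+\gamma_t,$$
and pull a uniform point $x_t\in u_t$.
4. *Bonus.* Set
$$a_t(x)=\frac{\eta_t}{\pi_t(\mathrm{act}_t(x))},\qquad b_t(x)=2a_t(x)+\min\Big\{2,\frac{G_t(x)}{\kappa t}\Big\}.$$
5. *Feedback.* For each $s$ with $s+d_s=t$, set $\hat\ell_s(x)=y_s\mathbf 1\{x\in u_s\}/\pi_s(u_s)$.

---

The score $Z_t$ is an optimistic estimate of the cumulative loss, and $G_t$ is an estimated gap. The number $\hat R_t$ is a *certificate*: with high probability, it bounds the regret so far up to an additive $O(B_t)$. Doubling the budget discards neither data nor nodes.

Rule (b) is used only when rule (a) does not apply. So whenever a node $u$ is split in round $t$, we have $2\kappa\sqrt{t|A|}\le B<2\kappa tL(u)$, and hence
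$$|A|<tL(u)^2. \tag{1}$$
Active nodes therefore have side greater than $1/(2\sqrt T)\ge1/T$ and depth at most $H$, and Step 2 terminates. Rule (a) also gives $\gamma_t|A_t|\le1/2$, so $\pi_t$ is a distribution.

**Regret Bound.** For a set $J$ of rounds, let $\mathrm{gap}_J(x)=\max_{x'}\sum_{s\in J}(\mu_s(x')-\mu_s(x))$. Define
$$\Delta_t(x)=\tfrac1t\,\mathrm{gap}_{\{1,\dots,t\}}(x),\qquad \tilde\Delta_t(x)=\tfrac1t\,\mathrm{gap}_{F_{t+1}}(x).$$
The first is the delay-free gap of Podimata and Slivkins, and the second is the gap of LCH. We call an arm near-optimal only if both are small:
$$X_\epsilon=\big\{x:\ \max\{\Delta_t(x),\tilde\Delta_t(x)\}\le16\kappa\epsilon\ \text{ for some round } t\ge\epsilon^{-2}/4\big\}.$$
Let $\mathrm{cov}(Y,\epsilon)$ be the least number of tree nodes of side at most $\epsilon$ that cover $Y$. For $c\ge1$, the *$c$-zooming dimension* is the least $d_z\ge0$ such that
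$$\mathrm{cov}(X_\epsilon,\epsilon)\le c\,\epsilon^{-d_z}\quad\text{for all }\epsilon\in(0,1]. \tag{2}$$
Using either gap alone can only enlarge $X_\epsilon$. Our results therefore also hold for the delay-free dimension and for the dimension of LCH. (LCH write the threshold as $O(\epsilon\ln T)$. Changing its constant only rescales $c$ by a factor that depends on $d$.) We set
$$\bar c=c\cdot\min\big\{\log_2T,\ (1-2^{-d_z})^{-1}\big\},$$
which accounts for summing over depths.

For $S\subseteq\{1,\dots,T\}$, let $D_S=\sum_{t\notin S}d_t$ and $\sigma_S=\max_t|M_t\setminus S|$. The *delay penalty* is
$$\Gamma=\min_S\Big\{|S|+d\sigma_S+\sqrt{d\min\{D_S,\ \sigma_SV\}}\Big\}.$$

**Theorem 3.1.** *Let $c\ge1$ and $d_z\ge0$ satisfy (2). With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\lesssim\sqrt d\;\bar c^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}\log\frac T\delta+\Gamma .$$
*Moreover, $\Gamma\le\min\{3\sqrt{dD},\ d\sigma+\sqrt{d\sigma V}\}$.*

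Taking $\delta=1/T$ gives the same bound in expectation. The bound of LCH, obtained with knowledge of $D$ and $d_z$, is
$$\sqrt{d2^d}\,c^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}\log T+\sqrt{dD\log T}.$$
For every fixed $d_z>0$ we have $\bar c=O(c)$, so our first term is of no larger order than theirs. At $d_z=0$ ours has an extra factor $\sqrt{\log T}$.

The gain can be polynomial. Let $d\ge2$ and $\epsilon=T^{-1/(d+2)}$, and take constant delay $\tau=\lceil\epsilon^{-2}\rceil$. Nothing has arrived by the end of round $\tau$, so $\tilde\Delta_\tau\equiv0$ and the $\epsilon$-optimal region of LCH is all of $X$. Their parameters must then satisfy $c\epsilon^{-d_z}\ge\epsilon^{-d}$. This makes their bound at least $T^{(d+1)/(d+2)}$ for *every* reward sequence and every $c$. Now take $\mu_t(x)=\alpha_t(1-\|x\|_\infty)$ with arbitrary $\alpha_t\in[\frac12,1]$. Then $V=0$ and $\Delta_t(x)\ge\|x\|_\infty/2$, so Theorem 3.1 gives $\tilde O(\sqrt T)$.

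**Lower Bound.** The penalty cannot be reduced, even on instances with small near-optimal regions.

**Theorem 3.2.** *Let the delay be a constant $\tau\ge1$ with $d\tau\le T$, and let $v\in[0,T]$. For every algorithm there is a noiseless instance with $V\le v$, satisfying (2) with $d_z=0$ and $c=(130\kappa)^d$, on which*
$$\mathbb E[R(T)]\ge\tfrac1{34}\big(d\tau+\sqrt{d\tau v}\big).$$
*For $v=T$, this is at least $\sqrt{dD}/34$.*

On this class, the first term of Theorem 3.1 is $\tilde O(\sqrt T)$. Whenever $d\tau+\sqrt{d\tau v}$ exceeds that term, the two theorems determine the minimax regret up to an absolute constant.

## 4 Results for Stochastic Rewards

Algorithm 1 needs no change when $\mu_t\equiv\mu$. Let $\Delta(x)=\max\mu-\mu(x)$. As in LCH, suppose that $\mathrm{cov}(\{\Delta\le\epsilon\},\epsilon/16)\le c_0\epsilon^{-z}$ for all $\epsilon\in(0,1]$.

**Corollary 4.1.** *With probability at least $1-\delta$,*
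$$R(T)\lesssim\sqrt d\,\big((2\kappa)^dc_0\log_2T\big)^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}}\log\frac T\delta+\min\{\sqrt{dD},\ d\sigma\}.$$

*Proof.* Here $V=0$, and $X_\epsilon\subseteq\{\Delta\le\epsilon'\}$ for $\epsilon'=\min\{1,16\kappa\epsilon\}\ge\epsilon$. This set is covered by at most $c_0\epsilon^{-z}$ nodes of side at most $\kappa\epsilon$. Each of them is a union of at most $(2\kappa)^d$ nodes of side at most $\epsilon$. Apply Theorem 3.1 with $c=(2\kappa)^dc_0$ and $d_z=z$. ∎

For constant delay $\tau$ the penalty is $O(d\tau)$, against $O(\sqrt{\tau T\log T})$ in the stochastic theorem of LCH. That theorem has fewer logarithms in its first term and allows sub-Gaussian noise, so the corollary does not subsume it.

## 5 Analysis (Outline)

### 5.1 The Cost of Delay: Placeholders for Missing Rewards

The usual look-ahead learner is given the missing importance-weighted estimates. These estimates are spikes, and they carry none of the smoothness of the losses. We instead give it, for each missing round $s$, the *placeholder* $\bar\ell_s-a_s$. Here $\bar\ell_s$ is the true mean loss, averaged over each node of $A_s$. The placeholder exists only in the analysis, and it has two properties.

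First, it is nearly smooth. Inside a node of depth $h-1$, the function $\bar\ell_s$ varies by at most $2^{1-h}$. It therefore changes log-probabilities by at most $\sum_h\eta^{(h)}2^{1-h}\le5d/B$. The correction $a_s$ changes them by at most $d/B$. The look-ahead distribution is thus within a factor of about $\exp(6d|M_t|/B)$ of $p_t$, deterministically and with no logarithm in the exponent.

Second, it can be exchanged for the real estimate at almost no cost. The term $a_s$ compensates for the variance of $\hat\ell_s$, so the exchanges define an exponential supermartingale in the order of arrival. This is true however long the reward was delayed. The algorithm therefore never has to discard feedback.

Let $\rho_t=\langle p_t,\ell_t\rangle-\min\ell_t$. The two properties bound the cost of delay by $O\big(\frac dB\sum_t|M_t|\rho_t\big)$. The sum is at most $D$, and it is also $O(\sigma(B+V))$.

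### 5.2 Unknown Parameters: Tuning by the Certificate

Restarting is unsuitable here, because the zooming dimension controls only prefixes of the reward sequence. We keep all data and argue in three steps.

1. The scores are optimistic, so the regret is $O(B_T)$ (Lemma A.5).
2. A node is split only if its true gap is $O(\kappa tL(u))$. At that moment $|M_t|<B<2\kappa tL(u)$, so the missing rounds cannot alter this conclusion. This bounds the number of active nodes (Lemma A.6).
3. Let $B_*$ be a budget of the order of the claimed bound. While the budget equals $B_*$, the certificate grows by at most $13B_*$ (Lemma A.3). This is too little to cause another doubling.

## 6 Conclusion

Adversarial zooming under arbitrary delays needs no knowledge of the total delay or of the zooming dimension. The price of delay is $O(\min\{\sqrt{dD},\,d\sigma+\sqrt{d\sigma V}\})$, and this order is unavoidable. We have not tried to optimize the logarithms in the delay-free term. Our martingale arguments use that the adversary is oblivious, and they do not cover adaptively chosen rewards or delays.

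## Appendix A: Proof of Theorem 3.1

We use $\lambda\ge\max\{6,\kappa\}$, $H\le0.29\lambda$ and $\sum_{t\le T}1/t\le\kappa$. Since $\gamma_t|A_t|\le1/2$,
$$\pi_t(u)\ge\max\{p_t(u)/2,\ \gamma_t\},\qquad 0\le a_t\le1/\lambda,\qquad 0\le b_t\le3. \tag{3}$$
Let $\bar\ell_t(x)$ be the average of $\ell_t$ over $\mathrm{act}_t(x)$. Let $\nu_t=\sum_{u\in A_t}\pi_t(u)\bar\ell_t(u)$, the conditional mean of $y_t$ given all earlier rounds.

**The order of arrival.** Generate $(u_s,x_s,r_s)$ from $\pi_s$ and a random seed $\omega_s$, with the seeds independent. Call $(Z_t,B_t,A_t,\pi_t,a_t,b_t,\bar\ell_t)$ the *state* of round $t$. The algorithm does not use $u_s$ or $x_s$ before $r_s$ arrives. By induction, the state of round $t$ is a function of $(\omega_s)_{s\in F_t}$.

Write $j\prec s$ if $(j+d_j,j)$ precedes $(s+d_s,s)$ lexicographically. This order is deterministic, and each $F_t$ is an initial segment of it. Let $\mathcal G_s$ be generated by $(\omega_j)_{j\prec s}$. The states of all rounds $t\le s+d_s$ are $\mathcal G_s$-measurable, and $\omega_s$ is independent of $\mathcal G_s$.

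Given $\mathcal G_s$, the estimate $\hat\ell_s(x)$ has mean $\bar\ell_s(x)$ and second moment at most $1/\pi_s(\mathrm{act}_s(x))$. If $|\theta|\le\eta_s$, then $|\theta\hat\ell_s|\le1$ by (3). The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives
$$\mathbb E\big[e^{\theta\hat\ell_s(x)}\mid\mathcal G_s\big]\le\exp\big(\theta\bar\ell_s(x)+|\theta|a_s(x)\big). \tag{4}$$
We will use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^z$ with probability at most $e^{-z}$.

**The target scale.** Define
$$\epsilon_*=(\bar c/T)^{1/(d_z+2)}\ge T^{-1/2},\qquad K=10T\epsilon_*^2,\qquad U=\sqrt d\,\lambda T\epsilon_*.$$
The regret claim is $R(T)\lesssim U+\Gamma$. If $d\lambda^2K>T$, then $R(T)\le T<\sqrt{10}\,U$ and the claim holds. We therefore assume $d\lambda^2K\le T$, which implies $\epsilon_*\le1/2$.

### A.1 Main Proof

This subsection uses Lemmas A.4–A.6, which are proved independently below. Lemma A.5 defines a clean event $\mathcal E$, and Lemma A.6 shows that $|A|\le K$ at all times on $\mathcal E$.

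Fix a set $S$ that attains $\Gamma$, and let $B_*$ be the least power of two that is at least $7U+408\Gamma$. Both are deterministic, and
$$B_*\ge2\lambda\sqrt{dTK},\quad B_*\ge|S|+\sigma_S+1,\quad B_*\ge408\,d\sigma_S,\quad B_*^2\ge12d\min\{D_S,\sigma_SV\}. \tag{5}$$
Put $\eta=d\lambda/B_*$ and $\gamma=\lambda\eta$. The first inequality of (5), together with $d\lambda^2K\le T$, gives
$$\max\Big\{4\gamma KT,\ \ 2d\lambda^2K,\ \ 2\kappa\sqrt{TK},\ \ 6\sqrt{\lambda T/2}\Big\}\le B_*. \tag{6}$$

In this subsection, $\Phi$ and $P$ use the budget $B_*$. Let $I=\{t\in\{1,\dots,T\}:B_t=B_*\}$. This is an interval, possibly empty. If it is nonempty, let $t_0$ be its first round. Define
$$\tilde\ell_s=(\bar\ell_s-a_s)\mathbf 1\{s\in I\setminus S\},\qquad f_t=Z_t+\sum_{s\in M_t}\tilde\ell_s,\qquad f_t^+=f_t+\tilde\ell_t-b_t.$$
Then $f_{t_0}=Z_{t_0}$, and
$$f_{t+1}=f_t^++\sum_{s:\,s+d_s=t}(\hat\ell_s-\tilde\ell_s).$$
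The next two lemmas bound the change in $\Phi$ from $f_t^+$ to $f_{t+1}$ and from $f_t$ to $f_t^+$.

**Lemma A.1.** *There is an event $\mathcal E'$ of probability at least $1-\delta/2$ on which, for all $t_1\in I$,*
$$\sum_{t=t_0}^{t_1}\big[\Phi(f_{t+1})-\Phi(f_t^+)\big]\ge-B_*.$$

*Proof.* For a round $s$ with arrival time $t=s+d_s$, let
$$f^{(s)}=f_t^++\sum_{j\prec s:\ j+d_j=t}(\hat\ell_j-\tilde\ell_j),\qquad J_s=\Phi\big(f^{(s)}+\hat\ell_s-\tilde\ell_s\big)-\Phi\big(f^{(s)}\big).$$
The $J_s$ with $s+d_s=t$ sum to $\Phi(f_{t+1})-\Phi(f_t^+)$. The functions $f^{(s)}$ and $\tilde\ell_s$, and the events $\{s\in I\}$ and $\{s+d_s\in I\}$, are $\mathcal G_s$-measurable. By Lemma A.4(i),
$$\mathbb E[e^{-\eta J_s}\mid\mathcal G_s]\le\Big\langle P_{f^{(s)}},\ \mathbb E\big[e^{-\eta(\hat\ell_s-\tilde\ell_s)}\mid\mathcal G_s\big]\Big\rangle\le1.$$
For $s\in I\setminus S$, the last step is (4) with $\theta=-\eta$. For other $s$ it holds because $\tilde\ell_s=0\le\hat\ell_s$.

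The partial products of $\exp(-\eta J_s\mathbf 1\{s+d_s\in I\})$ in the order $\prec$ therefore form a supermartingale. They all stay below $e^{\eta B_*}=e^{d\lambda}$, except with probability $e^{-d\lambda}\le\delta/2$. Evaluate the product on the initial segment $F_{t_1+1}$. ∎

**Lemma A.2.** *Let $n_t=|M_t\setminus S|$ and $\rho_t=\langle p_t,\ell_t\rangle-\min\ell_t\in[0,1]$. On $\mathcal E$, every $t\in I$ satisfies*
$$\Phi(f_t^+)-\Phi(f_t)\ge\nu_t-4\gamma K-\mathbf 1\{t\in S\}-\frac{4B_*}{\kappa t}-\frac{6d}{B_*}n_t\rho_t.$$

*Proof.* Let $q_t=P_{f_t^+}$, and recall that $p_t=P_{Z_t}$. The difference $f_t^+-Z_t$ consists of $-b_t$ and at most $n_t+1$ terms $\bar\ell_s-a_s$. We add these functions one at a time and apply Lemma A.4(iii).

- Any node $v$ either lies inside a node of $A_s$ or is a union of nodes of $A_s$. In both cases $\bar\ell_s$ varies by at most $L(v)$ on $v$. So adding $\bar\ell_s$ changes the log-density by at most $5d/B_*$.
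- By (3), subtracting $a_s$ changes it by at most $\eta/\lambda=d/B_*$.
- By (3), subtracting $b_t$ changes it by at most $3\eta$.

Since $6d/B_*\le\eta$, we obtain
$$|\ln(q_t/p_t)|\le\xi_t:=6dn_t/B_*+4\eta.$$
By (5) and (6), $\xi_t\le6/408+2/\lambda\le1/2$. Hence $(1-\xi_t)p_t\le q_t\le2p_t$.

Apply the upper bound of Lemma A.4(i) with $f=f_t^+$ and $g=f_t-f_t^+$. This gives
$$\Phi(f_t^+)-\Phi(f_t)\ge\langle q_t,\tilde\ell_t-b_t\rangle\ge\langle q_t,\bar\ell_t\rangle-\mathbf 1\{t\in S\}-2\langle p_t,a_t+b_t\rangle.$$

The distribution $p_t$ is uniform inside each node of $A_t$, so $\langle p_t,\bar\ell_t\rangle=\langle p_t,\ell_t\rangle$. The definition of $\pi_t$ then gives
$$|\langle p_t,\ell_t\rangle-\nu_t|\le\gamma K. \tag{7}$$
Because $\bar\ell_t-\min\ell_t\ge0$,
$$\langle q_t,\bar\ell_t\rangle\ge\min\ell_t+(1-\xi_t)\rho_t\ge\nu_t-\gamma K-4\eta-6dn_t\rho_t/B_*.$$

Finally, $\langle p_t,a_t\rangle\le2\eta K$ by (3), and $\langle p_t,G_t\rangle\le2B_*$ by Lemma A.4(ii). Thus
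$$2\langle p_t,a_t+b_t\rangle\le12\eta K+4B_*/(\kappa t).$$
The claim follows from $4\eta+12\eta K\le16\eta K\le3\gamma K$. ∎

**Lemma A.3.** *On $\mathcal E\cap\mathcal E'$, every $t_1\in I$ with $t_1<T$ satisfies $\hat R_{t_1+1}\le\hat R_{t_0}+13B_*$.*

*Proof.* We first show that
$$\frac{6d}{B_*}\sum_{t=t_0}^{t_1}n_t\rho_t\le B_*. \tag{8}$$
If $D_S\le\sigma_SV$, this follows from $\rho_t\le1$, $\sum_{t\le T}n_t=D_S$ and (5).

Suppose instead that $\sigma_SV<D_S$. Using (7) and $\nu_t\ge\min\ell_t$, and then Lemma A.5(ii), (iii) and (6), we get
$$\begin{aligned}\sum_{t=t_0}^{t_1}\rho_t&\le\gamma KT+\sum_{t\le t_1}(\nu_t-\min\ell_t)\\&\le\frac{B_*}4+\frac{B_*}6+33B_*+\min_x\sum_{t\le t_1}\big(\ell_t(x)-\min\ell_t\big).\end{aligned}$$
The summands in the last term are nonnegative, so that term is at most $V$. The left side of (8) is therefore at most
$$\frac{6d\sigma_S}{B_*}(34B_*+V)=204\,d\sigma_S+\frac{6d\sigma_SV}{B_*}\le B_*,$$
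by (5). This proves (8).

Now sum Lemma A.2 over $t_0\le t\le t_1$ and add Lemma A.1. The four subtracted terms of Lemma A.2 contribute at most $B_*$, $B_*$, $4B_*$ and $B_*$, respectively. Hence
$$\Phi(f_{t_1+1})-\Phi(f_{t_0})\ge\sum_{t=t_0}^{t_1}\nu_t-8B_*.$$
By Lemma A.4(ii), $\Phi(f_{t_0})\ge\min Z_{t_0}$. Since $\tilde\ell_s\le1$ and $|M_{t_1+1}|\le|S|+\sigma_S\le B_*$, the same lemma gives $\Phi(f_{t_1+1})\le\min Z_{t_1+1}+3B_*$. So
$$\min Z_{t_1+1}-\min Z_{t_0}\ge\sum_{t=t_0}^{t_1}\nu_t-11B_*.$$
Also $F_{t_1+1}\setminus F_{t_0}\subseteq M_{t_0}\cup\{t_0,\dots,t_1\}$. Lemma A.5(ii) and (6) give
$$\sum_{s\in F_{t_1+1}\setminus F_{t_0}}y_s\le B_*+\sum_{t=t_0}^{t_1}\nu_t+\frac{B_*}3.$$
The difference of the left sides of the last two displays is $\hat R_{t_1+1}-\hat R_{t_0}$, which proves the lemma. ∎

**Proof of Theorem 3.1.** Work on $\mathcal E\cap\mathcal E'$, which has probability at least $1-\delta$.

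In round $t$, at most $|M_t|+1\le B_t$ rewards arrive, and $\min Z$ decreases by at most $3\le B_t$. Rule (a) ensures $\hat R_t\le30B_t$. Together with $\hat R_1=0$, this gives
$$\hat R_t\le32B_{t-1}\qquad(1\le t\le T). \tag{9}$$

Suppose the budget ever exceeds $B_*$. It starts at $4\le B_*$, so in some round $t$ it is doubled from $B_*$ to $2B_*$. By (5), (6) and Lemma A.6, the last three entries of the maximum in rule (a) are at most $B_*$. Hence $\hat R_t>30B_*$, and in particular $t\ge2$.

By (9), $B_{t-1}>B_*/2$, so $t-1\in I$. We also have $\hat R_{t_0}\le16B_*$: either $t_0=1$, or $B_{t_0-1}\le B_*/2$ and (9) applies. Lemma A.3 now gives $\hat R_t\le29B_*$, a contradiction.

Thus $B_T\le B_*$. By Lemma A.5(ii), (iii) and (6),
$$R(T)\le B_*/6+33B_*\le68\,(7U+408\Gamma).$$

It remains to bound $\Gamma$. The choice $S=\emptyset$ gives $\Gamma\le d\sigma+\sqrt{d\sigma V}$. For the other bound, take $S=\{t:d_t>\sqrt{D/d}\}$, so that $|S|\le\sqrt{dD}$. Each $s\in M_t\setminus S$ satisfies $1\le t-s\le\sqrt{D/d}$, so $d\sigma_S\le\sqrt{dD}$. Therefore $\Gamma\le3\sqrt{dD}$. ∎

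### A.2 Properties of the Nested Weights

**Lemma A.4.** *Fix a budget $B$ and let $\eta=d\lambda/B$. Let $f$ and $g$ be constant on each node of depth $H$. Then:*

*(i) $-\frac1\eta\ln\langle P_f,e^{-\eta g}\rangle\le\Phi(f+g)-\Phi(f)\le\langle P_f,g\rangle$.*

*(ii) $\min f\le\langle P_f,f\rangle\le\Phi(f)\le\min f+2B$.*

*(iii) The densities satisfy $|\ln(P_{f+g}/P_f)|\le\eta(\max g-\min g)$. If $g$ varies by at most $L(v)$ on every node $v$, then also $|\ln(P_{f+g}/P_f)|\le5d/B$.*

*Proof.* Let $\psi_u=\Phi_u(f+g)-\Phi_u(f)$. At depth $H$ we have $\psi_v=g(v)$. For $u$ of depth $h-1$, the definitions give
$$e^{-\eta^{(h)}\psi_u}=\sum_{v\in C(u)}P_f(v\mid u)\,e^{-\eta^{(h)}\psi_v}.$$
By induction, $\psi_u$ lies between the minimum and the maximum of $g$ on $u$.

(i) Since $\eta/\eta^{(h)}\ge1$, Jensen's inequality gives
$$\psi_u\le\sum_vP_f(v\mid u)\psi_v,\qquad e^{-\eta\psi_u}\le\sum_vP_f(v\mid u)e^{-\eta\psi_v}.$$
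Iterate both inequalities from the root.

(ii) The first inequality is immediate. The second is the upper bound in (i) with $g=-f$, because $\Phi(0)=0$. For the third, note that $\Phi_u(f)\le\Phi_v(f)+d\ln2/\eta^{(h)}$ for each child $v$ of $u$. Along the path to a minimizer of $f$, these increments sum to at most
$$B\ln2\,\Big(\sum_{h\ge1}2^{-h/2}+\frac H\lambda\Big)\le B\ln2\,(2.42+0.29)\le2B.$$

(iii) Let $v_0,\dots,v_H$ be a path from the root, and put $\eta^{(0)}=0$. Summation by parts gives
$$\ln\frac{P_{f+g}(v_H)}{P_f(v_H)}=\sum_{h=1}^H\eta^{(h)}(\psi_{v_{h-1}}-\psi_{v_h})=\sum_{h=1}^H\big(\eta^{(h)}-\eta^{(h-1)}\big)(\psi_{v_{h-1}}-\psi_{v_H}).$$
The coefficients in the last sum are nonnegative and total at most $\eta$. This proves the first bound. Under the extra hypothesis, $|\psi_{v_{h-1}}-\psi_{v_h}|\le2^{1-h}$. The middle sum then has absolute value at most $\frac dB\sum_{h\ge1}2^{1-h/2}\le5d/B$. ∎

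### A.3 Concentration

**Lemma A.5.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for all $t\le T$ and $x\in X$.*

*(i) $-2\,\mathrm{conf}_t(x)-\frac32B_{t-1}\le Z_t(x)-\sum_{s\in F_t}\ell_s(x)\le\frac32B_{t-1}$.*

*(ii) $\big|\sum_{s\le t}(y_s-\nu_s)\big|\le\sqrt{\lambda T/2}$ and $\sum_{s\le t}(\ell_s(x_s)-y_s)\le\sqrt{\lambda T/2}$.*

*(iii) $\sum_{s\le t}y_s-\min_{x'}\sum_{s\le t}\ell_s(x')\le33B_t$.*

*Proof.* (i) The case $t=1$ is trivial. Always $|A|\le T^d$ and $\hat R_t\le4T$, so rule (a) keeps $B_1,\dots,B_T$ in $[2d\lambda^2,4d\lambda^2T^d)$. This range contains at most $2+\log_2T^d\le T^d$ powers of two.

Fix such a power $\beta$, a value $\theta=\pm d\lambda/\beta$, and a node of depth $H$ with a point $x$ in it. By (4), the partial products of
$$\exp\Big(\mathbf 1\{B_s\le\beta\}\big[\theta(\hat\ell_s(x)-\bar\ell_s(x))-|\theta|a_s(x)\big]\Big)$$
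in the order $\prec$ form a supermartingale. There are at most $2T^{2d}$ choices of $\beta$, $\theta$ and the node. All these supermartingales stay below $e^{d\lambda}$, except with probability $2T^{2d}(\delta/T)^{5d}\le\delta/4$. Taking $\beta=B_{t-1}$ and the initial segment $F_t$ gives
$$\Big|\sum_{s\in F_t}\big(\hat\ell_s(x)-\bar\ell_s(x)\big)\Big|\le B_{t-1}+\sum_{s<t}a_s(x).$$

When Step 2 of round $s$ ends, no active node meets the condition of rule (b). Since all sides are at most 1,
$$|\bar\ell_s(x)-\ell_s(x)|\le L(\mathrm{act}_s(x))\le\frac{B_s+\mathrm{conf}_s(x)}{2\kappa s}+\min\Big\{1,\frac{G_s(x)}{2\kappa s}\Big\}.$$
The last term equals $b_s(x)/2-a_s(x)$. Both $B_s$ and $\mathrm{conf}_s(x)$ are nondecreasing in $s$. Summing over $s<t$ and combining the two displays, we get
$$\Big|\sum_{s\in F_t}\big(\hat\ell_s(x)-\ell_s(x)\big)\Big|\le B_{t-1}+\frac{B_{t-1}+\mathrm{conf}_t(x)}2+\frac{\mathrm{conf}_t(x)}2.$$
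By the definition of $Z_t$, this is (i).

(ii) In the order of play, both sums are martingales. For the second, reveal $x_s$ before $r_s$. Each increment lies in a predictable interval of length 1. By the maximal Azuma–Hoeffding inequality, the three one-sided bounds fail with total probability at most $3e^{-\lambda}\le\delta/4$.

(iii) By (i) and $\ell_s\ge0$, we have $\min Z_t\le\min_{x'}\sum_{s\le t}\ell_s(x')+\frac32B_t$. The left side of (iii) is therefore at most $\hat R_t+|M_t|+1+\frac32B_t$. Rule (a) bounds this by $33B_t$. ∎

### A.4 Bound on the Number of Active Nodes

**Lemma A.6.** *On $\mathcal E$, every non-root node $v$ that is ever active satisfies $v\subseteq X_{L(v)}$. Moreover, $|A|\le K$ at all times, including during Step 2.*

*Proof.* Suppose the parent $u$ of $v$ is split in round $t$, when the budget is $B$. Then $B\ge\max\{B_{t-1},|M_t|+1\}$. For $x\in u$, Lemma A.5(i) gives
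$$\mathrm{gap}_{F_t}(x)\le G_t(x)+2\,\mathrm{conf}_t(x)+3B.$$
Each of the sets $F_{t+1}$ and $\{1,\dots,t\}$ is obtained from $F_t$ by adding at most $|M_t|+1\le B$ rounds. Each added round raises a gap by at most 1. By rule (b),
$$t\max\{\Delta_t(x),\tilde\Delta_t(x)\}\le4\big(B+\mathrm{conf}_t(x)+G_t(x)\big)<8\kappa tL(u)=16\kappa tL(v).$$
Also, (1) gives $t>L(u)^{-2}=L(v)^{-2}/4$. Hence $v\subseteq X_{L(v)}$.

A node of side at most $2^{-h}$ meets only one node of depth $h$. By (2), at most $c2^{hd_z}$ nodes of depth $h\ge1$ are therefore ever active. Counting the root as well, the number of active nodes of side at least $\epsilon_*$ is at most
$$1+\sum_{h\ge1:\ 2^{-h}\ge\epsilon_*}c2^{hd_z}\le1+\bar c\,\epsilon_*^{-d_z}\le2T\epsilon_*^2.$$

If smaller active nodes exist, consider the most recent split that created one. The split node had side less than $2\epsilon_*\le1$, so it was not the root. By (1), just before that split we had $2^d\le|A|<4T\epsilon_*^2$. Just after it, $|A|<8T\epsilon_*^2$, and no node of side less than $\epsilon_*$ has been created since. In total, $|A|\le10T\epsilon_*^2=K$. ∎

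## Appendix B: Proof of Theorem 3.2

We use the standard device of holding the rewards fixed over blocks as long as the delay (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2019). The corners of the cube play the role of experts.

**The instance.** Let $k=\max\{1,\lfloor v/(d\tau)\rfloor\}$, so that $kd\tau\le T$. Divide the first $kd\tau$ rounds into consecutive blocks of length $\tau$, indexed by $(i,j)\in\{1,\dots,d\}\times\{1,\dots,k\}$. Draw independent uniform signs $\zeta_{ij}$, and let $\phi(x)=\min_i|x_i-\frac12|$. In block $(i,j)$, set
$$\mu_t(x)=\tfrac14\,\phi(x)\big(3+\zeta_{ij}\,\mathrm{sgn}(x_i-\tfrac12)\big).$$
In the remaining rounds, set $\mu_t=\frac34\phi$.

On the closed subcube of side $\frac12$ that contains a corner $w$, we have $\mu_t(x)=\alpha(\frac12-\|x-w\|_\infty)$ for some $\alpha\in[\frac12,1]$. The function vanishes where two such subcubes meet. Hence $\mu_t$ is 1-Lipschitz and takes values in $[0,1]$.

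**Zooming dimension.** If $w$ is a corner nearest to $x$, then $\mu_t(w)-\mu_t(x)\ge\frac12\|x-w\|_\infty$ in every round. So $X_\epsilon$ lies within distance $32\kappa\epsilon$ of the corners. It is covered by at most $2^d(64\kappa+1)^d\le(130\kappa)^d$ nodes with side in $(\epsilon/2,\epsilon]$. This is (2) with $d_z=0$.

**The value of $V$.** If $k=1$, the corner that agrees with all the signs $\zeta_{i1}$ is optimal in every round, so $V=0$. If $k>1$, any corner is within $\frac14$ of optimal during the blocks and is optimal afterwards. So $V\le kd\tau/4\le v$.

**Regret.** No reward from a block is available while that block is being played. The arms pulled in the block are thus independent of its sign, and the expected reward in every round is at most $\frac38$. The best corner earns
$$\frac38T+\frac\tau8\sum_{i=1}^d|W_i|,\qquad W_i=\sum_{j=1}^k\zeta_{ij}.$$
Since $\mathbb EW_i^2=k$ and $\mathbb EW_i^4\le3k^2$, Hölder's inequality gives
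$$\mathbb E|W_i|\ge\frac{(\mathbb EW_i^2)^{3/2}}{(\mathbb EW_i^4)^{1/2}}\ge\sqrt{k/3}.$$
Finally, $k\ge\max\{1,v/(2d\tau)\}$. Averaging over the signs, we obtain
$$\mathbb E[R(T)]\ge\frac{d\tau\sqrt k}{8\sqrt3}\ge\frac{d\tau+\sqrt{d\tau v}}{8\sqrt3\,(1+\sqrt2)}\ge\frac{d\tau+\sqrt{d\tau v}}{34}.$$
Some fixed choice of the signs attains at least this value. The last claim of the theorem follows from $D\le\tau T$. ∎
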